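# Bounds on the Modeling Error of Observable Operator Models for Quantized Logistic and Full-Branch Affine Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observable operator models (OOMs) have been benchmarked against hidden Markov models (HMMs) on the quantized logistic map. We bound the least excess log-loss that any valid OOM of dimension $m$ can attain on such data. The bounds cover piecewise affine maps with full branches, including the logistic map $4x(1-x)$ after a change of coordinates, observed through a partition that cuts the branches at $d$ further thresholds. Up to logarithmic factors, the optimal losses of OOMs and HMMs both lie between $\delta_m^{4/3}$ and $\delta_m$, where $\delta_m$ is the distance to the nearest thresholds with fewer than $m$ interior orbit points. Neither exponent can be improved for OOMs. For almost all thresholds, both losses equal $\exp(-\lambda m/d+o(m))$, where $\lambda$ is the Lyapunov exponent, and negative matrix entries save only $O(\log m)$ dimensions. For the 16-symbol benchmark of Zhao, Jaeger and Thon we prove that the optimal loss is $2^{-\Theta(m)}$, so no finite OOM is exact. We also construct a 17-state HMM whose asymptotic normalized log-likelihood is within $0.008$ of the entropy limit.

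## 1 Introduction

An observable operator model computes the probability of a symbol sequence as a product of matrices (Jaeger, 2000). HMMs are the special case of nonnegative matrices. OOMs can be estimated by solving a linear *learning equation*, whose accuracy depends on two auxiliary matrices. The error controlling (EC) algorithm of Zhao, Jaeger and Thon (2009) chooses these matrices to minimize a bound on the parameter error. It is closely related to spectral learning (Thon and Jaeger, 2015).

That bound presupposes a data source which is an OOM of the chosen dimension $m$. The first experiment of Zhao et al. uses the logistic map, quantized into 16 equal cells. There the learnt OOMs approach the entropy limit at $m=20$, while HMMs trained by expectation-maximization (EM) need $m\geqslant60$. The authors attribute the gap to the greater compactness of OOMs.

This article asks how far such results can be improved by any choice of model parameters. Let $\Delta_{\rm OOM}(m)$ and $\Delta_{\rm HMM}(m)$ be the least excess log-loss per symbol attainable in dimension $m$. Only *valid* OOMs, which assign no negative probabilities, are admitted. For piecewise affine maps with full branches, and partitions that refine the branches by $d$ thresholds, we obtain the following.

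1. For all thresholds, both losses are controlled by the distance to a Markov partition. Consequently $\Delta_{\rm HMM}(m)=O(\Delta_{\rm OOM}(m)^\alpha)$ for every $\alpha<3/4$, at the same dimension (Proposition 5). The two exponents in the comparison with that distance are optimal (Propositions 6 and 7).
2. For almost all thresholds, the two losses are determined up to a polynomial factor in $m$. Excess loss $\varepsilon$ requires $(1+o(1))(d/\lambda)\ln(1/\varepsilon)$ dimensions in either model class (Proposition 6).
3. On the benchmark, $\Delta_{\rm OOM}(m)=2^{-\Theta(m)}$, and a 17-state HMM comes close to the entropy limit (Proposition 8). In six of the ten dimensions tested by Zhao et al., their relative error bound is at least $100\%$ for every sample and every choice of the auxiliary matrices (Proposition 9).

The closest earlier work concerns the trade-off between model size and prediction. Marzen and Crutchfield (2017) give upper bounds by coarse-graining predictive states, and argue for exponential decay in a renewal example. Yang et al. (2021) compute lower bounds on the divergence for Markov processes of finite order. Those bounds apply to unifilar HMMs, whose next state is determined by the current state and symbol. Hankel matrices have been used to study model reduction in norm (Kotsalis and Shamma, 2015; Balle et al., 2019). The effect of threshold placement on symbolic dynamics is studied by Bollt et al. (2001) and Strelioff and Crutchfield (2006). We know of no earlier matching bounds on the divergence rate of general HMMs or OOMs for these processes.

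Several of our tools are classical: following the orbits of cut points (Hofbauer, 1979), the matrix representation of Markov maps (Boyarsky and Góra, 1997), and shadowing of pseudo-orbits (Bowen, 1975). The lower bound for the benchmark uses the theorem of Baker (1975) on linear forms in logarithms.

Section 2 fixes the setting. The general bounds are proved in Section 3 and applied to the benchmark in Section 4. Section 5 lists what remains open.

## 2 The Basics of Quantized Maps and Their Models

**The process.** Fix *break points* $0=\xi_0<\dots<\xi_g=1$ with $g\geqslant2$. The map $T$ sends each interval $(\xi_{i-1},\xi_i)$ affinely onto $(0,1)$, in either orientation, and sends every break point to $0$ or $1$. It preserves Lebesgue measure, denoted $|\cdot|$. Put
$$\beta_i=\xi_i-\xi_{i-1},\qquad \beta=\max_i\beta_i,\qquad \lambda=-\sum_i\beta_i\ln\beta_i ,$$
and $b(x)=\beta_i$ for $x\in(\xi_{i-1},\xi_i)$.

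The break points and $d\geqslant1$ further *thresholds* $\theta_1,\dots,\theta_d$ divide $[0,1]$ into $\ell=g+d$ cells $A_a$, numbered from left to right by the alphabet $O$. With $U$ uniform on $[0,1]$, let $X_t$ be the number of the cell containing $T^{t-1}U$. This process is stationary. We write $P_N$ for the law of its first $N$ symbols and $P(\bar a)$ for the probability of a string $\bar a$.

A *branch of order $n$* is a component of $T^{-n}(0,1)$. It has length at most $\beta^n$, and $T^n$ maps it affinely onto $(0,1)$. The starting points that produce a given string of length $n$ form an interval within one such branch, called a *cylinder*. Null sets are ignored in statements about cylinders.

The substitution $x=\sin^2(\pi t/2)$ turns the logistic map $4x(1-x)$, with its invariant arcsine density, into the *tent map* $T(t)=1-|1-2t|$. Thus every interval partition of the logistic map that has $1/2$ as a cut point is covered.

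**The modeling error.** An OOM $\mathfrak A$ of dimension $m$ consists of $m\times m$ matrices $\tau_a$ and a vector $\boldsymbol w_0$, such that
$$\hat P(a_1\dots a_N)=\mathbf 1^{\mathsf T}\tau_{a_N}\cdots\tau_{a_1}\boldsymbol w_0$$
is the law of a process, not necessarily stationary. It is a (transition-emission) HMM if all its entries are nonnegative. Its *excess loss* is
$$D(\mathfrak A)=\liminf_{N\to\infty}\frac1N\,\mathrm{KL}(P_N\|\hat P_N).$$
Let $\Delta_{\rm OOM}(m)\leqslant\Delta_{\rm HMM}(m)$ be the infima of $D$ over OOMs and HMMs of dimension at most $m$. Throughout, $c$ and $C$ denote positive constants that depend only on $T$ and $d$, and may change between occurrences.

**Orbit points and their weights.** Define
$$S_k=\{T^j\theta_i:1\leqslant i\leqslant d,\ 1\leqslant j\leqslant k\}\cap(0,1),\qquad S=\bigcup_kS_k .$$
For $p\in S$, the *weight* $w(p)$ is the maximum, over all representations $p=T^j\theta_i$, of
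$$b(\theta_i)\,b(T\theta_i)\cdots b(T^{j-1}\theta_i).$$
This product is the length of the branch of order $j$ containing $\theta_i$. If $p\in S$ is not a break point, then $w(Tp)\geqslant b(p)w(p)$.

List $S$ as $p_1,p_2,\dots$ by nonincreasing weight. Put $\omega_m=w(p_m)$, or $\omega_m=0$ if $S$ has fewer than $m$ points. A point of weight above $\beta\omega_m$ is the image of a threshold or of a point of weight above $\omega_m$. Together with $\omega_1\leqslant\beta$, this gives
$$\omega_{m+d}\leqslant\beta\omega_m,\qquad \omega_m\leqslant\beta^{m/d}.\tag{1}$$

**Markov partitions.** Any tuple $\theta'\in[0,1]^d$ has an orbit set $S(\theta')$, defined like $S$. It also defines a process $X'$ driven by the same $U$. The symbol of a point is one plus the number of interior break points and entries of $\theta'$ below it. Our central quantity is
$$\delta_m=\inf\Big\{\sum_i|\theta_i-\theta_i'|\;:\;\#S(\theta')\leqslant m-1\Big\}.$$

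The following facts are standard consequences of the transfer operator formalism.

**Proposition 1** *(a) Every matrix $[P(\bar a\bar b)]$ whose strings $\bar a$ have length at most $k$ has rank at most $\#S_k+1$. (b) If $S(\theta')$ is finite, then $X'$ is generated by an HMM with $\#S(\theta')+1$ states.*

*Proof:* Let $\phi_i$ be the affine inverse of $T$ on its $i$-th branch, and set
$$L_af=\sum_i\beta_i\,(1_{A_a}f)\circ\phi_i .$$
Then $P(a_1\dots a_k\bar b)$ is the integral of $L_{a_k}\cdots L_{a_1}1$ over the cylinder of $\bar b$. If $f$ is a step function, so is $L_af$. Its jumps lie at images of thresholds or of jumps of $f$. Hence $L_{a_k}\cdots L_{a_1}1$ jumps only in $S_k$, which proves (a).

For (b), form the same operators for $\theta'$. They preserve the step functions with jumps in $S(\theta')$. In the basis of uniform densities on the intervals cut out by $S(\theta')$, their matrices are nonnegative. Their sum has column sums $1$, since it preserves integrals. $\square$

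## 3 Bounds on the Modeling Error

We first construct good HMMs, and then show that well separated orbit points obstruct every OOM. A shadowing argument joins the two bounds.

### 3.1 An Upper Bound by Hidden Markov Models

**Proposition 2** *If $\#S(\theta')\leqslant m-1$, there is an HMM with at most $m$ states such that $\mathrm{KL}(P_N\|\hat P_N)\leqslant N\,H(X_1|X_1')$ for all $N$, where $H$ denotes entropy. Consequently,*
$$\Delta_{\rm HMM}(m)\leqslant\delta_m\ln(e\ell/\delta_m),\tag{2}$$
*where the right side is read as $0$ if $\delta_m=0$.*

*Proof:* Let $\tau'_{a'}$ be the HMM for $X'$ from Proposition 1. Pass its output through the memoryless channel $W(a|a')=\Pr(X_1=a|X_1'=a')$. The result is the HMM $\tau_a=\sum_{a'}W(a|a')\tau'_{a'}$.

Compare the true joint law of $(X',X)$ with the joint law of the channel's input and output. Their first marginals agree, so data processing gives
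$$\mathrm{KL}(P_N\|\hat P_N)\leqslant \mathbb E\ln\frac{\Pr(X_1\dots X_N|X_1'\dots X_N')}{\prod_tW(X_t|X_t')}\leqslant N\,H(X_1|X_1').$$

The symbols $X_1$ and $X_1'$ differ only if $U$ lies between some $\theta_i$ and $\theta_i'$. This has probability at most $s=\sum_i|\theta_i-\theta_i'|\leqslant d$. The function $s\ln(e\ell/s)$ increases on $(0,\ell]$, so Fano's inequality yields $H(X_1|X_1')\leqslant s\ln(e\ell/s)$. Take the infimum over $\theta'$. $\square$

### 3.2 A Lower Bound for All OOMs

**Proposition 3** *Let $q_1,\dots,q_m$ be distinct points of $S$, let $0<w_i\leqslant w(q_i)$, and let $\varepsilon>0$. Suppose each $q_i$ has distance at least $r_i=\varepsilon/w_i$ from $0$, from $1$ and from the other $q_k$. Put $K=\max w_i/\min w_i$ and $L=\lceil\ln(4/\varepsilon)/\ln(1/\beta)\rceil$. Then*
$$\Delta_{\rm OOM}(m)\geqslant\frac{\varepsilon K^{-1/3}}{144\,(m+1)^2L}.$$

*Proof:* Take an OOM of dimension at most $m$ with $D(\mathfrak A)<\eta<\infty$. For each $i$, choose a representation $q_i=T^{j_i}\theta_{(i)}$ that attains the weight $w(q_i)$. Let $n=\max j_i$.

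*Step 1: a matrix of low rank.* The numbers $D_t=\mathrm{KL}(P_t\|\hat P_t)$ are nondecreasing, hence finite. Some $t\geqslant n$ satisfies $D_{t+L}-D_t<L\eta$, since otherwise $\liminf D_t/t\geqslant\eta$. For $\bar a\in O^n$ and $\bar b\in O^L$ define
$$R(\bar a,\bar b)=\sum_{\bar h}P(\bar h)\,\hat P(\bar b|\bar h),$$
where $\bar h$ ranges over the strings of length $t$ that end in $\bar a$ and have $P(\bar h)>0$.

This is a probability distribution on $O^n\times O^L$. As a matrix it has rank at most $m$, because $\hat P(\bar b|\bar h)$ is a linear functional, depending only on $\bar b$, of the model's state after $\bar h$. The chain rule, data processing and stationarity give $\mathrm{KL}(P_{n+L}\|R)\leqslant D_{t+L}-D_t$. Therefore
$$h:=\sum_{\bar a,\bar b}\Big(\sqrt{P(\bar a\bar b)}-\sqrt{R(\bar a,\bar b)}\Big)^2<L\eta .$$

For a function $f$ on $O^n\times O^L$ with values in $[0,1]$, write $P[f]$ and $R[f]$ for its expectations. The triangle inequality gives $|\sqrt{P[f]}-\sqrt{R[f]}|\leqslant\sqrt h$, so
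$$|P[f]-R[f]|\leqslant2\sqrt{h\,P[f]}+h.\tag{3}$$

*Step 2: an identity matrix inside $P$.* Consider the branch of order $j_i$ containing $\theta_{(i)}$. Its part $Z_i$ that $T^{j_i}$ maps onto $(0,q_i)$ is the part on one side of the threshold $\theta_{(i)}$. Hence $Z_i$ is a union of cylinders of order $j_i$.

Let $f_i(\bar a)=w_i/w(q_i)$ if the last $j_i$ symbols of $\bar a$ specify one of these cylinders, and $f_i(\bar a)=0$ otherwise. Add an index $0$ with $q_0=1$, $w_0=\max w_i$, $r_0=\varepsilon/w_0$ and $f_0\equiv w_0$. For every union $B$ of cylinders of order $L$, viewed as a set of strings $\bar b$,
$$P[f_i1_B]=w_i\,|B\cap(0,q_i)|\qquad(0\leqslant i\leqslant m).\tag{4}$$

Let $B_k^-$ and $B_k^+$ be the unions of the cylinders of order $L$ contained in $(q_k-r_k,q_k)$ and in $(q_k,q_k+r_k)$. We use $B_k^+$ only for $k\geqslant1$. These cylinders have length at most $\beta^L\leqslant r_k/4$, so $r_k/2\leqslant|B_k^\pm|\leqslant r_k$. Define a square matrix of order $m+1$ by
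$$M(R)_{ik}=r_k\left(\frac{R[f_i1_{B_k^-}]}{|B_k^-|}-\frac{R[f_i1_{B_k^+}]}{|B_k^+|}\right),$$
omitting the second term for $k=0$. It arises from $R$ by left and right matrix multiplication, so it is singular.

On the other hand, (4) and the separation hypothesis give $M(P)=\varepsilon I$. Indeed, for $i\ne k$ and $k\geqslant1$, the indicator of $(0,q_i)$ is constant on $(q_k-r_k,q_k+r_k)$. For $i\geqslant1$ it vanishes on $B_0^-$. The diagonal entries are $r_iw_i=\varepsilon$.

*Step 3: balancing the errors.* By (4), $P[f_i1_{B_k^\pm}]\leqslant\varepsilon w_i/w_k$. Thus (3) gives
$$|M(R)_{ik}-M(P)_{ik}|\leqslant8\sqrt{h\varepsilon w_i/w_k}+4h .$$
Multiply entry $(i,k)$ by $(w_k/w_i)^{1/3}$. This similarity transformation fixes $\varepsilon I$ and preserves singularity. With $x=hK^{1/3}/\varepsilon$, every transformed error is at most $\varepsilon(8\sqrt x+4x)$.

Singularity now forces $(m+1)(8\sqrt x+4x)\geqslant1$, and hence $x\geqslant1/(144(m+1)^2)$. Since $h<L\eta$, the claim follows. $\square$

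Let $\gamma_m$ be the least distance between two of the points $0,1,p_1,\dots,p_m$. If $\#S\geqslant m$, we may take $q_i=p_i$, $w_i=\omega_m$ and $\varepsilon=\omega_m\gamma_m$. Then $K=1$, and
$$\Delta_{\rm OOM}(m)\geqslant\frac{c\,\omega_m\gamma_m}{m^2\ln\big(e/(\omega_m\gamma_m)\big)}.\tag{5}$$

### 3.3 The Bound for Arbitrary Thresholds

If the orbits contain too few separated points, we can merge nearby points and obtain a Markov partition close to the given one.

**Proposition 4** *Let $J\subseteq S$ be finite and let $\rho:S\to J\cup\{0,1\}$. Suppose that for every $p\in S$,*

- *$w(p)\,|\rho(p)-p|\leqslant\varepsilon$, and*
- *either $\rho(p)\in\{0,1\}$ or $w(\rho(p))\geqslant w(p)$.*

*Then*
$$\delta_{\#J+1}\leqslant d\sum_{t\geqslant1}\min(\varepsilon,\beta^t).$$
*If, in addition, every point moved by $\rho$ is sent to $0$, then $\delta_{\#J+1}\leqslant d\varepsilon$.*

*Proof:* We define a function $y$ on the finite set consisting of $J$, the thresholds and the break points. At break points put $y(q)=q$. Elsewhere require
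$$y(q)=\phi_q\big(y(\rho(Tq))\big),$$
where $\phi_q$ is the inverse branch whose range contains $q$. By contraction, these equations have a unique solution with values in $[0,1]$.

The point $Ty(q)$ equals $y(\rho(Tq))$ unless $y(q)$ is a break point, in which case $Ty(q)\in\{0,1\}$. Hence the tuple $\theta_i'=y(\theta_i)$ satisfies $S(\theta')\subseteq y(J)$.

Fix a threshold $q_0=\theta_i$, and put $q_t=\rho(Tq_{t-1})$ until a break point is reached. Let $W_t=b(q_0)\cdots b(q_{t-1})$. Iterating the defining equation gives
$$|y(q_0)-q_0|\leqslant\sum_{t\geqslant1}W_t\,|q_t-Tq_{t-1}|.$$

We claim that $W_t\leqslant w(Tq_{t-1})$. This holds for $t=1$ by definition. If it holds for $t$ and $q_t$ is not a break point, then
$$w(Tq_t)\geqslant b(q_t)w(q_t)\geqslant b(q_t)w(Tq_{t-1})\geqslant W_{t+1}.$$
So the $t$-th term is at most $\varepsilon$, and it is also at most $\beta^t$. Under the additional assumption, at most one term is nonzero. $\square$

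Take $J=\{p:w(p)>\omega_m\}$, and let $\rho$ fix $J$ and send all other points to $0$. With (1), we get
$$\delta_m\leqslant d\,\omega_m\leqslant d\,\beta^{m/d}.\tag{6}$$

We can now prove the main result.

**Proposition 5** *For all thresholds and all $m$, with $\Lambda=\ln(e\ell/\delta_m)$,*
$$c\,\delta_m^{4/3}\Lambda^{-5}\;\leqslant\;\Delta_{\rm OOM}(m)\;\leqslant\;\Delta_{\rm HMM}(m)\;\leqslant\;\delta_m\Lambda .$$
*Both losses vanish if $\delta_m=0$. In particular, for each $0<\alpha<3/4$ there is a constant $C_\alpha$, depending only on $\alpha$, $T$ and $d$, such that*
$$\Delta_{\rm HMM}(m)\leqslant C_\alpha\,\Delta_{\rm OOM}(m)^\alpha .$$

*Proof:* The upper bound is (2). For the lower bound, assume $\delta_m>0$ and put $\varepsilon=c_0\delta_m/\Lambda$. Note that
$$d\sum_t\min(\varepsilon,\beta^t)\leqslant C\varepsilon\ln(e/\varepsilon),\qquad \ln(e/\varepsilon)\leqslant(2+\ln(1/c_0))\Lambda .$$
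A sufficiently small constant $c_0=c_0(T,d)$ therefore ensures
$$d\sum_t\min(\varepsilon,\beta^t)<\delta_m.\tag{7}$$

Inspect $p_1,p_2,\dots$ in order. Keep a point $p$ if it has distance at least $\varepsilon/w(p)$ from $0$, from $1$ and from all points kept earlier. In that case put $\rho(p)=p$. Otherwise let $\rho(p)$ be one of the points that violate this requirement.

Kept points have weight at least $2\varepsilon$, so they form a finite set $J$. Proposition 4 applies. By (7), $J$ has at least $m$ elements.

Choose $m$ of them and put $w_i=w(q_i)$. Of any two, the one inspected later has the larger radius $\varepsilon/w_i$. Hence the hypothesis of Proposition 3 holds, with $K\leqslant1/\varepsilon$. We have $L\leqslant C\Lambda$, and (6) gives $m\leqslant C\Lambda$. Thus
$$\Delta_{\rm OOM}(m)\geqslant c\,\varepsilon^{4/3}\Lambda^{-3}\geqslant c\,\delta_m^{4/3}\Lambda^{-5}.$$
The last assertion follows because $4\alpha/3<1$. $\square$

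No assumption on the arithmetic of the thresholds was needed. For typical thresholds, the gap between the two bounds nearly closes.

### 3.4 Typical Thresholds

**Proposition 6** *Fix $T$ and $d$. For Lebesgue almost every $(\theta_1,\dots,\theta_d)$ and all sufficiently large $m$,*
$$c\,m^{-7}\omega_m\leqslant\Delta_{\rm OOM}(m)\leqslant\Delta_{\rm HMM}(m)\leqslant C\,m\,\omega_m ,\qquad \omega_m=e^{-\lambda m/d+o(m)},$$
*and*
$$\Delta_{\rm HMM}\big(m+\lceil C\ln m\rceil\big)\leqslant\Delta_{\rm OOM}(m).$$
*For the tent map, $\omega_m=2^{-\lceil m/d\rceil}$.*

*Proof:* Draw the thresholds independently and uniformly. Each $T^j\theta_i$ is uniform. Two points from different orbits, or an orbit point and a given endpoint, are thus within distance $r$ with probability at most $2r$.

Two points on one orbit have the form $x$ and $T^kx$ with $x$ uniform. On a branch of order $k$ and length $v$, the function $T^kx-x$ has slope of modulus at least $(1-\beta)/v$. Summing over branches gives
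$$\Pr(|T^kx-x|<r)\leqslant\frac{2r}{1-\beta}.$$

Almost surely, then, all the points $T^j\theta_i$ are distinct and lie in $(0,1)$. Weights decrease along each orbit, so $p_1,\dots,p_m\in S_m$ and $\omega_m\geqslant(\min_i\beta_i)^m$. A union bound gives $\Pr(\gamma_m<m^{-4})\leqslant Cm^{-2}$. By the Borel–Cantelli lemma, $\gamma_m\geqslant m^{-4}$ eventually. The lower bound now follows from (5), and the upper bound from (2) and (6).

The factors $b(T^t\theta_i)$ are independent and identically distributed, with mean logarithm $-\lambda$. By the strong law of large numbers, $w(T^j\theta_i)=e^{-\lambda j+o(j)}$. The number of points of weight at least $e^{-s}$ is therefore $(d/\lambda+o(1))s$, which gives the asymptotics of $\omega_m$. For the tent map the weights are exactly $2^{-j}$.

Finally, (1) gives $\omega_{m+k}\leqslant\beta^{\lfloor k/d\rfloor}\omega_m$. A shift $k=\lceil C\ln m\rceil$ therefore absorbs the polynomial factors. $\square$

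Together with (6), this gives $\Delta_{\rm OOM}(m)\geqslant c\,m^{-7}\delta_m$ for typical thresholds and large $m$. Since $\delta_m$ is exponentially small, the exponent $1$ in the upper bound of Proposition 5 cannot be raised.

### 3.5 The Exponent 4/3 Is Attained

The loss $K^{-1/3}$ in Proposition 3 reflects a real effect. States that are rarely needed can carry a greatly amplified copy of a second rare event, and an OOM can reuse them to represent that event.

**Proposition 7** *For every even $n\geqslant14$, the tent map has a partition with seven cells such that, for $m=3n-7$,*
$$2^{-n}/48\leqslant\delta_m\leqslant2^{-n},\qquad \Delta_{\rm OOM}(m)\leqslant C\,n\,2^{-4n/3}.$$
*Hence the exponent $4/3$ in Proposition 5 cannot be lowered.*

*Proof:* For $y\in(0,\frac12)$ let
$$\psi_k(y)=\tfrac13+(\tfrac23-y)(-2)^{-k-1}.$$
This is the point of the left half whose orbit spends exactly $k$ steps in the right half and then returns at $y$. The intervals $U_k=\psi_k(0,\frac12)$ are ordered as
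$$U_0<U_2<U_4<\dots<\tfrac13<\dots<U_3<U_1,$$
with $U_0=(0,\frac14)$ and $U_1=(\frac38,\frac12)$. Choose the five thresholds
$$\tfrac14,\quad\psi_n(0),\quad\psi_n(\tfrac14),\quad\psi_n(\tfrac38),\quad\tfrac38 .$$
Cells $1,\dots,6$ fill the left half, and cell $7$ is the right half.

*The distance $\delta_m$.* The three middle thresholds are $\frac13-u\,2^{-n}/48$ with $u=16,10,7$. Moving them to $\frac13$ costs less than $2^{-n}$ and leaves three orbit points.

Conversely, suppose each moves by less than $2^{-n}/48$, so that each $u$ changes by less than $1$. For $1\leqslant j\leqslant n-2$, the $j$-th iterates are $\frac23+(-2)^ju\,2^{-n}/48$, and all lie in $(\frac12,\frac56)$. The three values of $u$ remain distinct, with ratios below $4$. So these $3n-6$ points are distinct, and $\delta_m\geqslant2^{-n}/48$.

*The true process.* Parse the output into blocks $7^kb$ with $k\geqslant0$ and $b\leqslant6$. For all $a,b\leqslant6$, the set $A_a\cap\psi_k(A_b)$ is either null or all of $\psi_k(A_b)$. By induction, given any history ending in $a\leqslant6$, the current point is uniform on $A_a$. The next block then has law proportional to the array
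$$F_a(k,b)=2\,|A_a\cap\psi_k(A_b)|.$$
Write $\langle F\rangle$ for the sum of the entries of an array. Every block ends in $a$ with probability $\langle F_a\rangle=2|A_a|$.

Let $\nu$ be the array supported on $k=0$ with $\nu(0,b)=|A_b|$. Let $\nu'$ and $\nu''$ be its restrictions to $b=1$ and to $2\leqslant b\leqslant5$. Define the delay $(zF)(k,b)=\frac12F(k-1,b)$, with value $0$ at $k=0$, and put $G=\sum_{j\geqslant0}z^{2j}\nu$. The first block has law $G+zG$, and
$$\begin{aligned}
F_1&=\nu,& F_2&=z^2G-z^nG,& F_3&=z^n\nu',\\
F_4&=z^n\nu'',& F_5&=z^3G+z^nG-z^n\nu'-z^n\nu'',& F_6&=z\nu .
\end{aligned}$$

*The approximating process.* Put $\mu=2^{2n/3}$ and $k_0=2n-11$, and define
$$\Gamma'=\nu'+\mu z^{n-10}G,\qquad\Gamma''=\nu''+\mu z^{n-11}G,\qquad E(k,b)=\mu2^{-k_0}(1-\tfrac1n)^{k-k_0}|A_b| .$$
Let $\hat F_1=F_1$, $\hat F_6=F_6$, and
$$\begin{aligned}
\hat F_2&=z^2G-\mu^{-1}z^{10}\Gamma'&&=F_2-\mu^{-1}z^{10}\nu',\\
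\hat F_3&=z^n\Gamma'&&=F_3+\mu z^{k_0+1}G,\\
\hat F_4&=z^n\Gamma''&&=F_4+\mu z^{k_0}G,\\
\hat F_5&=z^3G+\mu^{-1}z^{11}\Gamma''-z^n\Gamma'-z^n\Gamma''+E&&=F_5+\mu^{-1}z^{11}\nu''+\big[E-\mu z^{k_0}(G+zG)\big].
\end{aligned}$$
The bracket is nonnegative, because $z^{k_0}(G+zG)$ has entries $2^{-k}|A_b|$ for $k\geqslant k_0$ and zero otherwise.

Thus each $\hat F_a$ arises from $F_a$ by two changes. Some positive entries are multiplied by $1\pm\mu^{-1}$. Then a nonnegative array is added, of total mass at most $\langle E\rangle\leqslant8n\mu2^{-k_0}$. In particular, $\hat F_a\geqslant0$.

Let $\hat P$ generate its first block from $G+zG$, and each block following $a$ from $\hat F_a/\langle\hat F_a\rangle$. The first $N$ symbols are a function of the first $N$ blocks. The chain rule and the inequality $\ln x\leqslant x-1$ give
$$\frac1N\mathrm{KL}(P_N\|\hat P_N)\leqslant\sum_{a,k,b}\Big(F_a\ln\frac{F_a}{\hat F_a}-F_a+\hat F_a\Big).$$
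The multiplicative changes contribute at most $\mu^{-2}$ in total. Each summand has derivative at most $1$ in $\hat F_a$, so the additions contribute at most their mass. The sum is therefore at most $\mu^{-2}+Cn\mu4^{-n}\leqslant Cn2^{-4n/3}$.

*The dimension.* Let $\mathcal V$ be the span of
$$z^jG\ \ (0\leqslant j\leqslant n-11),\qquad z^j\Gamma',\ z^j\Gamma''\ \ (0\leqslant j\leqslant n),\qquad E .$$
Its dimension is at most $3n-7$. It contains $G+zG$ and every $\hat F_a$; for $a=1,6$ use $\nu=G-z^2G$.

Define $(\tau_7F)(k,b)=F(k+1,b)$. Then $\tau_7zF=\frac12F$, and
$$\tau_7G=\tfrac12zG,\quad\tau_7\Gamma'=\tfrac\mu2z^{n-11}G,\quad\tau_7\Gamma''=\tfrac\mu2z^{n-12}G,\quad\tau_7E=(1-\tfrac1n)E .$$
So $\tau_7$ preserves $\mathcal V$. For $b\leqslant6$ put $\tau_bF=F(0,b)\,\hat F_b/\langle\hat F_b\rangle$. Starting from $G+zG$, these operators and the functional $\langle\cdot\rangle$ compute $\hat P$. In a basis of $\mathcal V$ where this functional is $\mathbf 1^{\mathsf T}$, they form the required OOM. $\square$

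## 4 The Logistic Benchmark

The *benchmark* is the stationary process obtained from $4x(1-x)$ with 16 cells of equal length. In tent coordinates its cut points are $\pi^{-1}\arccos(1-j/8)$ for $1\leqslant j\leqslant15$, so $d=14$. Its entropy rate is $\ln2$. Zhao et al. (2009) report the normalized log-likelihood (NLL), taken per symbol and to base 16. The upper limit of its expectation on long sequences is
$$-\tfrac14-D(\mathfrak A)/\ln16 .$$

**Counting the orbit points.** In the coordinate $y=\cos\pi t$, the map is $y\mapsto2y^2-1$. The images of the thresholds are
$$\tfrac{17}{32},\ -\tfrac7{32},\ -\tfrac{23}{32},\ -\tfrac{31}{32}\qquad\text{and}\qquad\tfrac18,\ -\tfrac78,\ -\tfrac12 .$$
The last three map into this same list. The first four have odd numerators and a common denominator, and each step changes that denominator from $2^s$ to $2^{2s-1}$. So their orbits can meet only at equal times.

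A first meeting requires opposite values one step earlier. No two of the four starting values are opposite. Opposite values at a later time would require $y^2+y'^2=1$ at the preceding step, which is impossible modulo $4$ for odd numerators. Hence
$$\#S_k=4k+3\quad(k\geqslant1),\qquad\omega_m=2^{-\lfloor m/4\rfloor}\quad(m\geqslant4).\tag{8}$$

**The best attainable likelihood.** We use the following case of Theorem 3.1 in Baker (1975). Fix nonzero algebraic numbers $\alpha_1,\alpha_2$ and determinations of their logarithms. There is an effectively computable $C_0$ such that, for all $B\geqslant2$ and all integers $|b_1|,|b_2|\leqslant B$, the number $b_1\log\alpha_1+b_2\log\alpha_2$ is zero or has modulus greater than $B^{-C_0}$.

**Proposition 8** *For the benchmark and all $m\geqslant1$,*
$$2^{-Cm}\leqslant\Delta_{\rm OOM}(m)\leqslant\Delta_{\rm HMM}(m)\leqslant C\,m\,2^{-m/4}.$$
*Moreover, $\Delta_{\rm HMM}(17)<0.0213$, and a 17-state HMM has asymptotic expected NLL above $-0.258$.*

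*Proof:* The upper bound follows from (2), (6) and (8).

For the lower bound, consider the threshold $\theta=\pi^{-1}\arccos(7/8)$. The number $\alpha_1=e^{i\pi\theta}$ is a root of the irreducible polynomial $4x^2-7x+4$. It is not an algebraic integer, hence not a root of unity, so $\theta$ is irrational.

Let $\theta'$ have at most $m-1$ interior orbit points. Then $T^j\theta'=T^k\theta'$ for some $1\leqslant j<k\leqslant m+2$. Since $T^jt\equiv\pm2^jt\pmod1$, we get $\theta'=u/v$ with integers $0\leqslant u\leqslant v$ and $1\leqslant v\leqslant B:=2^{m+3}$.

Apply Baker's theorem with $\log\alpha_1=i\pi\theta$ and $\log(-1)=i\pi$. It gives $\pi|v\theta-u|>B^{-C_0}$. Therefore $\delta_m\geqslant B^{-C_0-1}/\pi$, and Proposition 5 yields the lower bound.

For the explicit HMM, replace the thresholds of the left half as in the table, and reflect them about $1/2$ for the right half.

| $j$ | $\pi^{-1}\arccos(1-j/8)$ | replacement | distance at most |
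|---|---|---|---|
| 1 | 0.1608612… | 9/56 | 0.000147 |
| 2 | 0.2300534… | 103/448 | 0.000143 |
| 3 | 0.2850989… | 2/7 | 0.000616 |
| 4 | 1/3 | 1/3 | 0 |
| 5 | 0.3776427… | 1353/3584 | 0.000132 |
| 6 | 0.4195693… | 47/112 | 0.000074 |
| 7 | 0.4601069… | 103/224 | 0.000286 |

The new orbit set consists of the 16 points
$$\tfrac{1353}{1792},\ \tfrac{439}{896},\ \tfrac{439}{448},\ \tfrac9{224},\ \tfrac9{112},\ \tfrac9{56},\ \tfrac9{28},\ \tfrac9{14},\ \tfrac57,\ \tfrac47,\ \tfrac67,\ \tfrac27,\ \tfrac{103}{224},\ \tfrac{103}{112},\ \tfrac{47}{56},\ \tfrac23 .$$
The symbols $X_1$ and $X_1'$ differ with probability less than $s=0.0028$, and only by passing to a neighboring cell. Hence
$$H(X_1|X_1')\leqslant-s\ln s-(1-s)\ln(1-s)+s\ln2<0.0213 .$$
Proposition 2 supplies the HMM, and $0.0213/\ln16<0.008$. $\square$

Thus an HMM with fewer than 20 states already comes within $0.008$ of the limit $-0.25$. The reported need for 60 states with EM does not by itself establish a difference in expressive power.

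**Consequences for the learning equation.** Let $V=[P(\bar a_j\bar b_i)]$ be the probability matrix for strings of length $k$, and let $V^*$ be any estimate of it. Let $\mathsf C$ and $\mathsf Q$ be the characterizer and indicator for dimension $m$, with $\mathsf CV^*\mathsf Q$ invertible. The learning equation is consistent when the source has dimension $m$ and $\mathsf CV\mathsf Q$ is invertible; the latter requires $m\leqslant\operatorname{rank}V$. The relative error bound of Zhao et al. is at least $\kappa\|V-V^*\|$, where
$$\kappa=\|\mathsf C\|\cdot\|\mathsf Q(\mathsf CV^*\mathsf Q)^{-1}\|$$
and all norms are Frobenius norms.

**Proposition 9** *(a) For the benchmark, $\operatorname{rank}V\leqslant4k+4$. If $m>4k+4$, then $\kappa\|V-V^*\|\geqslant1$ for all such $V^*$, $\mathsf C$ and $\mathsf Q$.*

*(b) For the tent map, almost all thresholds and all sufficiently large $k$, every OOM of dimension at most $\operatorname{rank}V$ has excess loss at least $c\,k^{-7}2^{-k}$. The Markov chain of order $2k$ with the exact conditional probabilities has excess loss at most $C4^{-k}$.*

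*Proof:* (a) The rank bound follows from Proposition 1 and (8). Put $\mathsf Q_1=\mathsf Q(\mathsf CV^*\mathsf Q)^{-1}$. The matrix
$$\mathsf CV\mathsf Q_1=I_m+\mathsf C(V-V^*)\mathsf Q_1$$
is singular, so $\|\mathsf C(V-V^*)\mathsf Q_1\|\geqslant1$.

(b) The first claim follows from $\operatorname{rank}V\leqslant dk+1$ and Proposition 6. For the second, let $Y$ indicate the half containing $U$. It is a fair bit, determined by $X_1$ and independent of $X_2,X_3,\dots$. By stationarity,
$$H(X_{n+1}|X_1\dots X_n)=H(X_1|X_2\dots X_{n+1})=\ln2+H(X_1|Y,X_2\dots X_{n+1}).$$
The conditioning variables in the last term determine the branch of order $n+1$ containing $U$. They determine $X_1$ unless that branch contains a threshold. So the last term is at most $d\,2^{-n-1}\ln\ell$. The entropy rate is therefore $\ln2$, and taking $n=2k$ proves the claim. $\square$

The experiment of Zhao et al. uses $k=5$, so the rank is at most $24$, and part (a) applies to the tested dimensions $25,30,40,50,60,70$. This is consistent with their observations that the likelihood levels off near $m=20$ and that the efficiency sharpening algorithm becomes ill-conditioned from $m=30$ on.

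Part (b) compares two uses of the same statistics, namely the probabilities of strings of length $2k+1$. With unlimited data, the much larger Markov chain attains roughly the square of the least loss available to a valid OOM within the rank of $V$.

## 5 Conclusions and Future Work

For full-branch affine maps observed through refinements of their branches, the error of the best valid OOM is governed by how well Markov partitions approximate the thresholds. For typical thresholds, each additional nat of log-accuracy costs asymptotically $d/\lambda$ dimensions, whether or not negative entries are allowed. Several questions remain open.

- We have not determined the exponential rate for the benchmark. By (5) and (8), both losses equal $2^{-m/4+o(m)}$ if $\gamma_m=2^{-o(m)}$. We cannot prove this separation property for the specific thresholds, and the constant obtained from Baker's theorem is large.
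- The exponent $4/3$ is optimal in the comparison of OOMs with Markov partitions. We do not know whether the exponent $3/4$ is optimal in the comparison of OOMs with HMMs.
- Learnt matrices can produce negative probabilities and are then repaired during prediction. A repaired predictor need not be an OOM of the same dimension, so our lower bounds on excess loss do not cover it.
- For nonlinear expanding maps, conditional densities are no longer step functions. It would be interesting to know whether the required dimension then grows faster than $\ln(1/\varepsilon)$.
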